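# One Bit Is Not Enough: The Bit Complexity of AllReduce and Nonconvex Training When Local Gradients Cancel

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact communication, distributed gradient descent needs only the average objective to be smooth. We determine how many bits are needed to keep this guarantee when the $n$ local objectives are arbitrary.

We first consider summing arbitrary high-dimensional vectors to mean squared error $\alpha\rho^2$, given a bound $\rho$ on the norm of their sum. With a parameter server and fixed $\alpha$, the optimal upload is $\frac{1-\alpha}{2}\log_2 n+O(\log\log n)$ bits per parameter, even for interactive protocols.

We then treat training on any undirected network, charging for bandwidth only. Let the average objective be $L$-smooth with initial gap $\Delta$, and put $K=L\Delta/\epsilon^2$. For $K$ above a constant, finding an $\epsilon$-stationary point takes communication time
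$$\Theta\Big(dK\max_j \frac{\log(j+1)}{\lambda_j}\Big),$$
where $\lambda_1\le\lambda_2\le\cdots$ are the Gomory–Hu weights of the workers. This covers all randomized first-order algorithms with a query budget $Q\gtrsim nK$, in dimension $d\gtrsim K\log Q$.

Finally, suppose that each local objective is $\zeta L$-smooth, with $\zeta\gtrsim\sqrt n$ and $K\ge\log n$. Then the cost with a parameter server is $\Theta(dK\log\min\{n,\zeta^2/n\})$ bits per worker.

## 1 Introduction

Data-parallel training can often run on remarkably few bits. One-bit SGD [2] and 1-bit Adam [3] transmit one sign per parameter. By also skipping rounds, 0/1 Adam [1] can bring the average below one bit. Its analysis assumes that every worker samples unbiased gradients of the global objective, and that the compression error is uniformly bounded.

Lu et al. [1] also observe that optimizer states computed from local gradients stay apart from those computed from the averaged gradient. This points to a general difficulty. A worker compresses a *local* vector, but the optimizer needs accuracy on the scale of the *global* one. Exact AllReduce is unaffected by the difference: however large the local gradients are, only their sum matters. We ask whether a constant number of bits per parameter can provide the same guarantee, with the help of error feedback, local steps or any other mechanism.

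The difference between one bit and a short machine word is a logarithmic factor, so an answer must be tight in the logarithms. We give such an answer. Our contributions are the following.

- We find the leading term of the precision needed for AllReduce under arbitrary cancellation (Theorem 1). It is asymptotically optimal to send some coordinates with about $\frac12\log_2n$ bits and to skip the others.
- We give a formula, tight up to a universal constant, for the cost of this task on every undirected network with switches (Theorem 2).
- We prove that the same formula governs high-dimensional nonconvex training (Theorem 3). With a parameter server, any method that sends $O(1)$ bits per parameter per round needs, in the worst case, $\Omega(\log n)$ times as many rounds as gradient descent.
- We locate the point at which constant precision stops sufficing. It occurs when local smoothness exceeds global smoothness by a factor of order $\sqrt n$ (Theorem 4).

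## 2 Related Work

**Communication-efficient training.** QSGD [4] uses unbiased rounding and integer codes. MARINA [5] and permutation compressors [6] compress gradient differences, with rates that depend on the smoothness or similarity of the local objectives. The lower bounds of [7, 8] concern specified classes of compressors. Those of [9, 10] allow general encodings, but do not charge for each step of a long optimization path. Our bound allows general encodings and multiplies the dimension, the iteration count and $\log n$.

**Coding for sums.** Computing a sum by modular arithmetic goes back to Körner and Marton [11]. Krithivasan and Pradhan [12] gave a lattice version for Gaussian sources, whose rate contains a term $\frac12\log n$ per encoder. The closest converse we know is due to Wagner [13], who proved constant-gap optimality for the difference of two Gaussian sources. Lemma 1 shows that the growth with $n$ is necessary, even with interaction and at constant distortion.

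Viola [16] proved an $\Omega(n\log n)$ bound for testing one modular sum for equality. Our problem is approximate, and the bound must also scale with the dimension. Our protocol follows the rotate-and-wrap scheme of Bonawitz et al. [14]; see also [15]. The part we add is the allocation of precision over a network.

**Aggregation over networks.** Lossy averaging of independent sources is studied in [17, 18]. Logarithmic costs arise from repeated requantization [18] and in the streaming coin problem [19]. Ours is present even when every worker is one hop from the server. Tree-based AllReduce is analyzed in [20, 21], with exact values being transmitted.

**Proof techniques.** We use auxiliary variables that make sources conditionally independent [22], together with incremental Gaussian observations [23]. Our hard objective descends from the chains of Carmon et al. [24]. Hidden block directions, read through the map $\Psi$ used below, also appear in [25], which credits Peng et al. Our packing argument uses moats as in [26].

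## 3 A Closer Look at Cancellation

Throughout, $\log$ has base 2, and $c,C$ denote positive universal constants.

**Problem formulation.** Worker $i$ can query the value and gradient of a differentiable function $f_i$. The goal is to find $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\epsilon$, where
$$f=\frac1n\sum_{i=1}^n f_i .$$
The network is a connected undirected graph $G=(V,E)$ with link capacities $B_e>0$. It contains $n\ge2$ workers. The other nodes are switches or servers, which can compute but hold no data. The *parameter server* network is a star with unit capacities and the workers at its leaves.

**Algorithms and their cost.** The nodes share a random seed and act in a finite sequence of slots. In each slot, a prescribed node either may query its oracle or sends a message to a prescribed neighbor. A message is a word of a prefix-free code, which may depend on the seed and on the history of that link. The code may consist of the empty word alone, but silence is not a free signal. Computation and memory are unrestricted.

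The *communication time* is
$$\max_{e\in E}\frac{\mathbb E[\text{bits sent over }e]}{B_e},$$
in the worst case over inputs. Latency is not charged.

**Accurate AllReduce.** The workers hold arbitrary vectors $g_i\in\mathbb R^d$ with sum $S$, and know a number $\rho$. A protocol is *$\alpha$-accurate* if each worker's output satisfies
$$\mathbb E\|\hat S-S\|^2\le\alpha\rho^2\qquad\text{whenever }\|S\|\le\rho .$$
Its cost is measured over all inputs. Any protocol with relative error $\mathbb E\|\hat S-S\|^2\le\alpha\|S\|^2$ is $\alpha$-accurate.

**Why one bit fails.** Suppose that each coordinate of $S$ has unit variance while the inputs are much larger. This variance can be attributed to any $j$ workers, each contributing $1/j$, without changing the joint distribution of the inputs. A worker's messages must therefore be informative at scale $1/\sqrt j$ for every $j\le n$. We show that the information needed at these scales adds up, which produces a harmonic sum.

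## 4 Modular AllReduce

A *plan* consists of a rooted tree whose vertices include all workers, a path in $G$ for each tree edge, and a precision $b_u$ for each tree vertex. A switch in the tree has input zero.

**Algorithm 1 (Modular AllReduce).** The inputs are the vectors $g_u$, the radius $\rho$, an accuracy $\delta\in(0,1)$ and a distribution over plans.

1. Set $M=20\rho/(\delta\sqrt d)$. From the seed, draw a uniformly random orthogonal matrix $U$ and one plan for each coordinate $j$.
2. From the leaves upward, vertex $u$ adds $(Ug_u)_j$ to the values received from its children. It rounds the result without bias to an adjacent multiple of $M2^{-b_u}$.
3. Vertex $u$ sends the rounded value modulo $M$ to its parent, using $b_u$ bits. The root instead broadcasts its value down the tree.
4. Each worker takes the representative $\hat y_j\in[-M/2,M/2)$ of the broadcast value and returns $U^\top\hat y$.

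Intermediate values may wrap around freely, so the sizes of the inputs play no role. Smoothness of $f$ supplies the radius during training.

**Algorithm 2 (Training).**

1. Set $x=0$. Compute $\hat g$ by Algorithm 1 on the inputs $\nabla f_i(0)/n$, with $\rho=\sqrt{2L\Delta}$ and $\delta=\epsilon/(32\rho)$.
2. Repeat at most $\lceil6L\Delta/\epsilon^2\rceil$ times:
   - If $\|\hat g\|\le3\epsilon/4$, return $x$.
   - Set $x\leftarrow x-\frac{\epsilon}{2L}\,\hat g/\|\hat g\|$.
   - Run Algorithm 1 on $(\nabla f_i(x)-\hat g)/n$ with $\rho=\epsilon$ and $\delta=1/8$. Add its output to $\hat g$.

## 5 Complexity Analysis

We begin with a single AllReduce.

**Theorem 1.** *Consider the parameter server network. Let $\alpha\in(0,1)$, and let $d$ be sufficiently large in terms of $n$ and $\alpha$. In every $\alpha$-accurate protocol, some worker on some input uploads at least*
$$\frac{1-\alpha}{2}\log n+\frac12\log\frac1\alpha-1$$
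*bits per parameter in expectation. If $\log n\ge\max\{4,1/\alpha\}$, there is an $\alpha$-accurate protocol in which each worker uploads $\frac{1-\alpha}{2}\log n+O(\log\log n)$ and downloads $O(\log\log n)$ bits per parameter.*

Call a partition $\mathcal P$ of $V$ *admissible* if it has at least two parts and each part contains a worker. Let $B(\mathcal P)$ be the total capacity of the links between parts. Define
$$\tau_\alpha(G)=\max_{\mathcal P\text{ admissible}}\frac{|\mathcal P|\log(|\mathcal P|/\alpha)}{B(\mathcal P)},\qquad \tau(G)=\tau_{1/2}(G).$$
Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the edge weights of a Gomory–Hu tree on the workers [27].

**Theorem 2.** *Let $\alpha\in(0,1/2]$, and let $d$ be sufficiently large in terms of $n$ and $\alpha$. On every network, the optimal communication time of an $\alpha$-accurate protocol is $\Theta(d\,\tau_\alpha(G))$. Moreover,*
$$\tau_\alpha(G)=\Theta\Big(\max_{1\le j<n}\frac{\log((j+1)/\alpha)}{\lambda_j}\Big).$$

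A single slow link thus needs only constant precision, while $j$ comparable bottlenecks need about $\log j$ bits each. For example, take $m\ge2$ machines with sufficiently fast internal links, each joined to a switch by a unit link. Then $\tau=\Theta(\log m)$, regardless of the number of workers per machine.

For training we make two assumptions.

**Assumption 1 (Smooth average).** The gradient of $f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $K:=L\Delta/\epsilon^2\ge C$.

**Assumption 2 (Queries and dimension).** The workers make at most $Q$ queries in total, where $Q\ge CnK$ and $d\ge CK\log Q$.

**Remarks on the assumptions.** Assumption 1 places no condition on the individual $f_i$. Assumption 2 allows the number of local steps to be exponential in $d/K$. The oracles are exact, so the lower bounds also apply to algorithms designed for stochastic gradients.

**Theorem 3.** *Under Assumptions 1 and 2, on every network, the optimal communication time for some node to output an $\epsilon$-stationary point with probability $2/3$ is*
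$$\Theta\big(dK\,\tau(G)\big).$$
*Algorithm 2 attains it. With a parameter server, the cost is $\Theta(dK\log n)$ bits per worker.*

**Theorem 4.** *Consider the parameter server network under Assumptions 1 and 2. Suppose also that $K\ge\log n$ and that every $\nabla f_i$ is $\zeta L$-Lipschitz. If $\zeta\ge C\sqrt n$, the optimal communication time is*
$$\Theta\big(dK\log\min\{n,\zeta^2/n\}\big).$$
*If $\zeta\le C\sqrt n$, it is $O(dK)$.*

All implied constants are universal. These theorems do not conflict with [1], whose workers sample from a common distribution.

## 6 Conclusion

In high dimension, keeping the guarantee of gradient descent under arbitrary heterogeneity costs $\Theta(\log n)$ bits per parameter per step with a parameter server. On a general network, the cost is determined by the number and capacity of the bottlenecks. Local steps and error feedback cannot remove it. The corresponding question for convex objectives remains open here, as does the case of dimension below $K\log Q$.

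## Appendix A: Theoretical Analysis

We prove the theorems first and the supporting lemmas in Section A.4. Entropies are measured in nats.

Fix an admissible partition with $k$ parts. Give an input $\xi_a$ to one chosen worker in part $a$, and fix the seed and all other data. Let $\Pi$ be the sequence of bits sent between parts.

The bits written so far determine which part writes next. Together with that part's input, they determine the next bit. We call such a process a *blackboard protocol*. It has two standard properties.

- **(B1)** Each event $\{\Pi=\pi\}$ is a product set. Hence independent inputs remain independent given $\Pi$.
- **(B2)** $H(\Pi\mid\xi_{-a})$ is at most $\ln2$ times the expected number of bits written by part $a$. This follows from the chain rule, since the other parts' bits have zero conditional entropy.

Both properties survive stopping after a fixed number of bits, and fixing the inputs of some parts.

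### A.1 Proofs of Theorems 1 and 2

**Lower bounds.** Fix small $\nu,\gamma>0$. Draw centered Gaussian inputs with precision matrix $(\mathbf1\mathbf1^\top+\nu I_k)\otimes I_d$, and give all other workers zero. Then $S\sim\mathcal N(0,\frac{k}{k+\nu}I_d)$.

By scaling, take $\rho^2=(1+\gamma)d$. Project the output of a worker in part $k$ onto the ball of radius $\rho$. Its mean squared error is at most
$$\alpha\rho^2+4\,\mathbb E\big[\|S\|^2\mathbf 1_{\|S\|>\rho}\big]=\big(\alpha(1+\gamma)+o(1)\big)d\qquad(d\to\infty).$$

Condition on the seed and on $\xi_k$. This output is now a function of $\Pi$, and the remaining inputs have precision $(\mathbf1\mathbf1^\top+\nu I_{k-1})\otimes I_d$. Apply Lemma 1 and (B2), and average using convexity. Letting $d\to\infty$ and then $\nu,\gamma\to0$, we find that parts $1,\dots,k-1$ write at least
$$\frac{(k-1)d}{2\ln2}\Big[(1-\alpha)(\ln k-1)_++\ln\frac1\alpha-o(1)\Big] \tag{1}$$
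bits in expectation.

For Theorem 1, take $k=n$ and put the server in part $n$. The claim follows because $1/(2\ln2)<1$.

For $\alpha\le1/2$, expression (1) is at least $cdk\log(k/\alpha)$. A protocol with communication time $T$ sends at most $TB(\mathcal P)$ bits between parts in expectation. This gives the lower bound of Theorem 2.

**Upper bounds.** The rest of Theorem 2 follows from Lemmas 4, 5 and 6 with $\delta=\sqrt\alpha$.

For Theorem 1, root the tree at the server and set $\delta^2=1/\log n$. Give each worker precision $\lceil\frac12\log(2n)+\log(200/\delta^2)\rceil$, and give the server precision $\lceil\frac12+\log(200/\delta^2)\rceil$. Lemma 4(a) applies.

Transmit only the first $\lceil(1-\alpha+\delta^2)d\rceil$ rotated coordinates, and estimate the others by zero. The transmitted coordinates contribute at most $\delta^2\rho^2$ to the mean squared error. By rotation invariance, the others contribute at most $(\alpha-\delta^2)\rho^2$. The bit counts are as claimed. ∎

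### A.2 Lower Bounds in Theorems 3 and 4

Fix an admissible partition with $k$ parts, and an integer $1\le j_0\le k/2$. Set
$$N=\lfloor cK\rfloor,\qquad D=\lceil C\log Q\rceil,\qquad m=d-ND .$$
We take the constants in Assumptions 1 and 2 large enough that $N\ge1$ and $m\ge d/2$.

**The instance.** Write $x=(y,z_1,\dots,z_N)\in\mathbb R^m\times(\mathbb R^D)^N$. For each stage $\ell\le N$, independently draw

- shares $\xi^\ell_1,\dots,\xi^\ell_k\in\mathbb R^m$ from the distribution in Lemma 2;
- a uniformly random unit vector $u_\ell\in\mathbb R^D$.

Put $v_\ell=m^{-1/2}\sum_a\xi_a^\ell$. In the function below, aligning $y$ with $v_\ell$ exposes $u_\ell$, and aligning $z_\ell$ with $u_\ell$ exposes the next shares. Every stage reuses the large block $y$.

Fix a smooth nonincreasing function $\phi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Fix a smooth nondecreasing function $\psi$ that vanishes on $(-\infty,\frac18]$ and has $\psi'\ge1$ on $[\frac14,\frac12]$. With $\Psi(z)=z/\sqrt{1+\|z\|^2}$, define
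$$p_\ell=\langle u_\ell,\Psi(z_\ell)\rangle,\quad q_\ell=\langle v_\ell,\Psi(y)\rangle,\quad \sigma_\ell=\sum_{j\le\ell}\phi(p_j),\quad w_\ell=\phi(p_\ell)\,\phi(\sigma_{\ell-1}).$$
For the constants $A,\kappa$ of Lemma 3, let
$$f_0=\frac\kappa2\|x\|^2-A\sum_\ell\psi(p_\ell)-\sum_\ell w_\ell\,(1-\phi(q_\ell))(1+p_\ell).$$
The chosen worker in part $a$ receives the objective
$$f_0-\frac n{\sqrt m}\sum_\ell w_\ell\,\langle\xi_a^\ell,\Psi(y)\rangle. \tag{2}$$
All other workers receive $f_0$. The average is $f=f_0-\sum_\ell w_\ell q_\ell$.

Call the instance *valid* if $\frac34\le\|v_\ell\|\le2$ and $\|\xi_a^\ell\|\le C\sqrt{m/j_0}$ for all $\ell$ and $a$. Each coordinate of $\sum_a\xi^\ell_a$ has variance in $[0.99,1.01]$, and each coordinate of a share has variance at most $2^{14}/j_0$. Gaussian concentration therefore gives validity with probability at least $0.99$.

By Lemma 3, a valid instance has smoothness at most a constant $L_0$ and gap $O(N)$. Its gradient has norm at least $\kappa/4$ unless $p_N\ge1/2$. Replace each $f_i(x)$ by
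$$(Lt^2/L_0)\,f_i(x/t),\qquad t=8\epsilon L_0/(\kappa L).$$
The new average is $L$-smooth and has gap $O(N\epsilon^2/L)\le\Delta$. Each of its $\epsilon$-stationary points has $p_N\ge1/2$. We continue in the unscaled variables.

**A staged execution.** Define the *level-$\ell$ objectives* by three changes to the true ones:

1. Delete all terms with index greater than $\ell$.
2. Delete the terms of $f_0$ with index $\ell$.
3. In (2), replace $w_\ell$ by $\phi(\sigma_{\ell-1})$.

A worker's level-$\ell$ objective depends only on the earlier stages and on its own share of stage $\ell$. Level $N+1$ uses the true objectives.

Run the algorithm starting at level 1. When a query chosen at level $\ell\le N$ has $q_\ell\ge1/4$, increase the level by one before answering it.

Call this execution *bad* if a query or output chosen at some level $\ell$ has $p_j\ge1/8$ for some $j\ge\ell$. The points chosen at levels up to $j$ are independent of $u_j$. The spherical cap bound gives
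$$\Pr(\text{bad})\le N(Q+1)e^{-D/128}\le0.01 .$$

If the execution is not bad, every answer agrees with the true oracle. Indeed, near a query chosen at level $\ell\le N$ we have $\phi(p_\ell)=1$, and $\psi(p_j)=0$ for all $j\ge\ell$. Hence all terms with index above $\ell$ vanish there. If $q_\ell<1/4$, the remaining index-$\ell$ term of $f_0$ vanishes too. If $q_\ell\ge1/4$, that term is included in the answer.

A successful algorithm outputs a point with $p_N\ge1/2$. In an execution that is not bad, this can happen only at level $N+1$. Let $\mathcal E$ be the event that the instance is valid, the execution is not bad, and all $N$ levels are completed. Then
$$\Pr(\mathcal E)\ge\tfrac23\cdot0.99-0.01\ge0.6 .$$

**The cost of one level.** Condition on the seed and on all data of the stages before $\ell$. This determines whether level $\ell$ is reached, and the state in which it begins. The shares $\xi^\ell$ retain their original distribution.

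Continue the execution with the level-$\ell$ objectives, without ever increasing the level. Stop just before the number of further bits sent between parts would exceed
$$\beta=c\,mk\ln(k/j_0).$$
This is a blackboard protocol on $\xi^\ell$. Let each part list the vectors $\Psi(y)$ from its queries. By Lemma 2, the probability that level $\ell$ ends within $\beta$ such bits is at most $1/4$.

On $\mathcal E$, the staged execution is the true one. An algorithm with communication time $T$ therefore satisfies
$$TB(\mathcal P)\ge\sum_{\ell=1}^N\beta\Big(\Pr(\mathcal E)-\frac14\Big)\ge c\,dK\,k\ln(k/j_0). \tag{3}$$
Taking $j_0=1$ and maximizing over $\mathcal P$ proves the lower bound of Theorem 3.

For Theorem 4, take $k=n$. By Lemma 3, the scaled local objectives are $(C_1nL/\sqrt{j_0})$-smooth for a universal $C_1$. Choose $j_0=\lceil C_1^2n^2/\zeta^2\rceil$. When $\zeta\ge C\sqrt n$, we have $j_0\le n/2$ and $\ln(n/j_0)\ge c\ln\min\{n,\zeta^2/n\}$. Now apply (3) with $B(\mathcal P)=n-1$. ∎

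### A.3 Upper Bounds in Theorems 3 and 4

**Theorem 3.** Run Algorithm 2 with the plans of Lemma 5. By Lemma 4(b), the initial call fails with probability at most $2e^{-cd/K}$. Each later call whose radius bound holds fails with probability at most $2e^{-cd}$. By Assumption 2, these probabilities sum to less than $1/3$.

Suppose no call fails. Since $\|\nabla f(0)\|^2\le2L\Delta$, the initial error is at most $\epsilon/32$. A step changes $\nabla f$ by at most $\epsilon/2$. By induction, the radius $\rho=\epsilon$ is valid in every later call, and $\|\hat g-\nabla f(x)\|\le\epsilon/8$ after each call.

A returned point is therefore $\epsilon$-stationary. Each step decreases $f$ by at least
$$\frac{\epsilon}{2L}\cdot\frac{5\epsilon}8-\frac{\epsilon^2}{8L}=\frac{3\epsilon^2}{16L},$$
so there are at most $16K/3$ steps. The initial call takes time $O(d\tau\log K)$, and each later call takes time $O(d\tau)$.

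**Theorem 4.** If $\zeta\ge n$, use Theorem 3. Otherwise keep the initial call, whose output we denote by $\hat g_0$. It costs $O(d\log(nK))=O(dK)$. Replace the later calls as follows.

Worker $i$ rounds each coordinate of $\nabla f_i(x)-\nabla f_i(0)$, independently and without bias, to a multiple of $h=c\epsilon\sqrt{n/d}$. It sends the integer difference from its previous rounded vector. By local smoothness, this difference has norm $O(\sqrt d\,(1+\zeta/\sqrt n))$. An Elias code and concavity of the logarithm give a cost of $O(d\log(2+\zeta/\sqrt n))$ bits.

Given the past, the averaged rounding error has independent sub-Gaussian coordinates with variance proxy $h^2/n$. For small enough $c$, its norm is at most $\epsilon/32$ with probability at least $1-e^{-d}$. Adding $\hat g_0$, the server knows $\nabla f(x)$ to within $\epsilon/16$.

The server broadcasts the correction to $\hat g$, rounded to multiples of $\epsilon/(16\sqrt d)$. It aborts if the correction has norm above $2\epsilon$, which can occur only after a failure. The broadcast takes $O(d)$ bits and maintains $\|\hat g-\nabla f(x)\|\le\epsilon/8$. The preceding descent argument applies. ∎

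### A.4 Technical Lemmas

**Lemma 1 (Cancellation inequality).** *Let $k\ge1$ and $\nu>0$. Let $\xi_1,\dots,\xi_k\in\mathbb R^m$ be jointly Gaussian, with any mean and with precision $(\mathbf1\mathbf1^\top+\nu I_k)\otimes I_m$. For a blackboard protocol, put $S=\sum_a\xi_a$ and $r=\frac1m\mathbb E\|S-\mathbb E[S\mid\Pi]\|^2$. Then*
$$\sum_aH(\Pi\mid\xi_{-a})\ge\frac{km}2\left[\sum_{j=1}^{k-1}\frac1{j+1}\Big(\frac j{j+\nu}-r\Big)_++\Big(\ln\frac{k}{(k+\nu)r}\Big)_+\right].$$
*The right side is convex and nonincreasing in $r$.*

*Proof.* Fix $a$. Let $Y_1,Y_2,\dots$ be observations of $\xi_a$ with independent $\mathcal N(0,I_m)$ noise, and set
$$\mathcal I_j=(\xi_{-a},Y_1,\dots,Y_{j-1}).$$
Given $\mathcal I_j$, the vector $\xi_a$ is Gaussian with covariance $t_jI_m$, where $t_j=1/(j+\nu)$. Define
$$r_{a,j}=\tfrac1m\mathbb E\|\xi_a-\mathbb E[\xi_a\mid\mathcal I_j,\Pi]\|^2 .$$
We claim that every set $J$ of $j$ parts satisfies
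$$\sum_{a\in J}r_{a,j}\le r. \tag{4}$$

Given $\xi_{J^c}$, the precision matrix of $\xi_J$ has largest eigenvalue $j+\nu$. Its covariance is therefore at least $t_jI$. On an enlarged probability space we can write
$$\xi_J=Z+\sqrt{t_j}\,W,$$
where $\mathcal Z=(Z,\xi_{J^c})$ is jointly Gaussian and $W$ is an independent standard Gaussian.

The inputs are independent given $\mathcal Z$. By (B1), they are also independent given $(\mathcal Z,\Pi)$. Since conditioning reduces mean squared error,
$$mr\ge\sum_{a\in J}\mathbb E\|\xi_a-\mathbb E[\xi_a\mid\mathcal Z,\Pi]\|^2\ge\sum_{a\in J}\mathbb E\|\xi_a-\mathbb E[\xi_a\mid\mathcal Z,\xi_{-a},\Pi]\|^2 .$$

Each term in the last sum equals $mr_{a,j}$. To see this, compare the side informations $(\mathcal Z,\xi_{-a})$ and $\mathcal I_j$. Each leaves $\xi_a$ with a law $\mathcal N(\mu,t_jI_m)$, where $\mu$ is the corresponding conditional mean. Since $\Pi$ is a function of the inputs, the expected error after observing $\Pi$ is the same function of $(\mu,\xi_{-a})$ in both cases. That pair also has the same law in both cases: given $\xi_{-a}$, the vector $\mu$ is Gaussian with mean $\mathbb E[\xi_a\mid\xi_{-a}]$ and covariance $(t_1-t_j)I_m$. This proves (4).

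Averaging (4) over $J$ gives $\frac1k\sum_ar_{a,j}\le r/j$. By the chain rule,
$$H(\Pi\mid\xi_{-a})\ge\sum_{j=1}^{k-1}I(\Pi;Y_j\mid\mathcal I_j)+I(\Pi;\xi_a\mid\mathcal I_k).$$
The Gaussian maximum-entropy bound gives
$$I(\Pi;Y_j\mid\mathcal I_j)\ge\frac m2\ln\frac{1+t_j}{1+r_{a,j}}\ge\frac m2\cdot\frac{t_j-r_{a,j}}{1+t_j},\qquad I(\Pi;\xi_a\mid\mathcal I_k)\ge\frac m2\ln\frac{t_k}{r_{a,k}} .$$
Sum over $a$. Use $j(1+t_j)\le j+1$ in the first bound, Jensen's inequality in the second, and nonnegativity of mutual information in both. ∎

**Lemma 2 (Guessing the direction of the sum).** *Let $\gamma=2^{-14}$, let $1\le j_0\le k/2$ be an integer, and let $m\ge C\ln(2Q)$. Draw centered Gaussian shares with precision*
$$\big((1-\gamma)\mathbf1\mathbf1^\top+\gamma j_0I_k\big)\otimes I_m .$$
*Suppose a blackboard protocol writes at most $c\,mk\ln(k/j_0)$ bits. Each part then forms a list of vectors of norm at most one, as a function of its share and $\Pi$. If there are at most $Q$ vectors in total, then with probability at least $3/4$ every listed vector $u$ has $\langle u,S\rangle<\sqrt m/4$.*

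*Proof.* Suppose otherwise, and split the parts into two groups of nearly equal size. One group, $\mathcal H$, lists a vector with $\langle u,S\rangle\ge\sqrt m/4$ with probability at least $1/8$. Add the zero vector to its list.

For the analysis only, reveal $O=S+W$, where $W\sim\mathcal N(0,I_m/\gamma)$ is independent of the shares. Let $\hat u$ maximize $\langle u,O\rangle$ over the list of $\mathcal H$. This list is independent of $W$, so
$$\mathbb E\langle\hat u,S\rangle\ge\frac{\sqrt m}{32}-2\,\mathbb E\max_u|\langle u,W\rangle|\ge\frac{\sqrt m}{32}-2\sqrt{\frac{2\ln(2Q)}\gamma}\ge\frac{\sqrt m}{64}.$$
The vector $\hat u$ is determined by $\mathcal F=(\Pi,\xi_{\mathcal H},O)$. Hence $\mathbb E\|\mathbb E[S\mid\mathcal F]\|^2\ge2^{-12}m=4\gamma m$, and
$$\tfrac1m\mathbb E\|S-\mathbb E[S\mid\mathcal F]\|^2\le\frac1{1-\gamma}-4\gamma\le1-2\gamma .$$

Let $h\ge\lfloor k/2\rfloor\ge j_0$ be the number of parts outside $\mathcal H$. Given $(\xi_{\mathcal H},O)$, their shares have precision $(\mathbf1\mathbf1^\top+\nu I_h)\otimes I_m$ with $\nu=\gamma j_0$. For $j\ge j_0$ we have $j/(j+\nu)\ge1-\gamma$.

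Lemma 1, convexity and (B2) now show that the expected number of bits is at least
$$\frac{hm\gamma}{2\ln2}\Big(\sum_{j=j_0}^{h-1}\frac1{j+1}+1\Big)\ge c'mk\ln(k/j_0).$$
This is a contradiction when $c<c'$. ∎

**Lemma 3 (The hard objective).** *There are universal constants $A,\kappa>0$ such that every valid unscaled instance of Section A.2 has the following properties.*

1. *The average $f$ is $O(1)$-smooth, and each local objective is $O(n/\sqrt{j_0})$-smooth.*
2. *$f(0)-\inf f=O(N)$.*
3. *If some $p_\ell<1/2$, then $\|\nabla f\|\ge\kappa/4$.*

*Proof.* **Smoothness.** The map $\Psi$ and its first two derivatives are bounded independently of the dimension. Since $\phi\ge0$ has a bounded second derivative, $\phi'^2\le C\phi$.

Call $\ell$ *active* at a point if $\sigma_{\ell-1}\le1/2$. Inactive weights vanish near that point, and
$$\sum_{\ell\text{ active}}\phi(p_\ell)\le3/2. \tag{5}$$

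Suppose functions $h_\ell$ have values, gradients and Hessians bounded by $H$. For active $\ell$ we have $\|\nabla\sigma_{\ell-1}\|^2\le C\sigma_{\ell-1}\le C$, and $\nabla^2\sigma_{\ell-1}$ is block diagonal and bounded. Thus $\chi_\ell=\phi(\sigma_{\ell-1})h_\ell$ has value, gradient and Hessian $O(H)$. Writing $\phi_\ell=\phi(p_\ell)$,
$$\nabla^2\sum_\ell w_\ell h_\ell=\sum_{\ell\text{ active}}\Big(\phi_\ell\nabla^2\chi_\ell+\chi_\ell\nabla^2\phi_\ell+\nabla\phi_\ell\nabla\chi_\ell^\top+\nabla\chi_\ell\nabla\phi_\ell^\top\Big).$$

The first sum is $O(H)$ by (5). The second is block diagonal and $O(H)$. The vectors $\nabla\phi_\ell$ are orthogonal, so each remaining sum has squared Frobenius norm at most $CH^2\sum_{\text{active}}\phi_\ell=O(H^2)$. Applying this bound to the sums in $f_0$, $f$ and (2) proves part 1.

**Gap.** We have $f(0)=0$ and $f\ge-CN$, which proves part 2.

**Gradient.** Write
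$$f=\frac\kappa2\|x\|^2-\Gamma(p,q),\qquad \Gamma=A\sum_\ell\psi(p_\ell)+\sum_\ell w_\ell\big[q_\ell+(1-\phi(q_\ell))(1+p_\ell)\big].$$
By (5), every partial derivative of the second sum is bounded by a universal constant $C_0$. Set $A=C_0+1$. All partial derivatives of $\Gamma$ are then bounded by a universal constant $a_*\ge1$.

Let $\ell$ be the first index with $p_\ell<1/2$. There are three cases.

- If $p_\ell\ge1/4$, then $\partial\Gamma/\partial p_\ell\ge A-C_0=1$.
- If $p_\ell<1/4$ and $q_\ell\ge1/2$, then $w_\ell=1$, all other weights vanish, and $\partial\Gamma/\partial p_\ell=1+A\psi'(p_\ell)\ge1$.
- If $p_\ell<1/4$ and $q_\ell<1/2$, then only stage $\ell$ contributes to the derivative of $\Gamma$ in $y$, and $\partial\Gamma/\partial q_\ell=1-\phi'(q_\ell)(1+p_\ell)\ge1$.

In each case, one block of $\nabla f$ has the form
$$g=\kappa z-\frac as\big(u-p\,\Psi(z)\big),$$
where $s=\sqrt{1+\|z\|^2}$, $a\in[1,a_*]$, $\|u\|\in[\frac34,2]$ and $p=\langle u,\Psi(z)\rangle<\frac12$.

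Set $R=\sqrt{128a_*}$ and $\kappa=1/(32R^2)$. If $\|z\|\ge R$, then
$$\langle g,z/\|z\|\rangle\ge\kappa R-2a_*/R^3=1/(64R).$$
Otherwise $s\le2R$, and we use
$$\langle g,u\rangle=\kappa ps-a(\|u\|^2-p^2)/s .$$
For $|p|\le1/2$, this is at most $\kappa R-1/(8R)\le-1/(16R)$. For $p<-1/2$, it is at most $-\kappa/2$. In every case $\|g\|\ge\kappa/4$. ∎

**Lemma 4 (Accuracy of Algorithm 1).** *Assume $\|S\|\le\rho$.*

*(a) If every plan has $(\sum_u4^{-b_u})^{1/2}\le\delta^2/200$, then $\mathbb E\|\hat S-S\|^2\le\delta^2\rho^2$.*

*(b) If every plan has $\sum_u2^{-b_u}\le\delta^2/200$, then (a) applies, and $\|\hat S-S\|\le\delta\rho$ with probability at least $1-2e^{-c\delta^2d}$.*

*Proof.* Let $y=US$. Then $\hat y_j\equiv y_j+e_j\pmod M$, where $e_j$ is the sum of the rounding errors. These errors are martingale differences, so
$$\mathbb Ee_j^2\le M^2\max_{\text{plans}}\sum_u4^{-b_u},\qquad|e_j|\le M\max_{\text{plans}}\sum_u2^{-b_u}.$$
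Thus $\|e\|\le0.1\delta\rho$ holds in root mean square under (a), and surely under (b).

Put $o_j=(|y_j|-M/4)_+$. If $\hat y_j\ne y_j+e_j$, then $M/4\le|e_j|+o_j$ and $|\hat y_j-y_j|\le3M/4+o_j$. In all cases, therefore,
$$\|\hat y-y\|\le3\|e\|+4\|o\| .$$
We have $o_j\le y_j^2/M$ and $\mathbb Ey_j^4\le3\rho^4/d^2$. Hence $\mathbb E\|o\|^2\le3\delta^2\rho^2/400$. The root mean square error is at most $0.65\delta\rho$, which proves (a).

The quantity $\|o\|$ is a 1-Lipschitz function of $y$. By concentration on the sphere, it exceeds its mean by $0.08\delta\rho$ with probability at most $2e^{-c\delta^2d}$. This proves (b). ∎

**Lemma 5 (Packing plans).** *Let $\alpha=\delta^2\le1/2$. There is a distribution over plans satisfying the condition of Lemma 4(b) whose expected load per coordinate on each link $e$ is at most $C\tau_\alpha(G)B_e$.*

*Proof.* Set $b^{(j)}=\lceil\log(400(j+1)^2/\alpha)\rceil$. Consider trees on the workers in which the root has precision $b^{(0)}$ and the other workers have precisions $b^{(1)},\dots,b^{(n-1)}$ in some order. With simple routing paths, these form a finite family of plans, each satisfying the required condition.

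By the minimax theorem, it suffices to find, for any link lengths $c_e\ge0$, a plan whose length-weighted load is at most $C\tau_\alpha\sum_ec_eB_e$.

Take a minimum spanning tree of the workers in the shortest-path distance, and let $\theta_1\ge\dots\ge\theta_{n-1}$ be its edge lengths. Give precision $b^{(j)}$ to the lower endpoint of the $j$-th edge. Including the broadcast, the weighted load is at most
$$C\sum_j\theta_j\log\frac{j+1}\alpha .$$

For $t>0$, join two workers if their distance is at most $2t$. This produces $k(t)=1+|\{j:\theta_j>2t\}|$ clusters, whose $t$-neighborhoods in $V$ are disjoint. Add all remaining nodes to one neighborhood, and call the resulting partition $\mathcal P_t$.

Let $h_e$ be the distance from the workers to the nearer endpoint of $e$. For $t<h_e$, both endpoints are among the remaining nodes. For $t\ge h_e+c_e$, both lie in one neighborhood. So $e$ joins different parts only for a set of $t$ of measure at most $c_e$. Consequently,
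$$\sum_j\theta_j\log\frac{j+1}\alpha\le2\int_{k(t)\ge2}k(t)\log\frac{k(t)}\alpha\,dt\le2\tau_\alpha\int_0^\infty B(\mathcal P_t)\,dt\le2\tau_\alpha\sum_ec_eB_e .$$
This is the required bound. ∎

**Lemma 6 (Closed form).** *For $\alpha\le1/2$, let $\Lambda=\max_j\log((j+1)/\alpha)/\lambda_j$. Then $\Lambda\le\tau_\alpha(G)\le8\Lambda$.*

*Proof.* The Gomory–Hu theorem [27] provides a weighted tree on the workers and an assignment of the other nodes to workers, with two properties. Each tree edge induces a cut of $V$ whose capacity is its weight. The minimum cut between two workers equals the smallest weight on their tree path.

Deleting the $j$ lightest edges gives an admissible partition with $j+1$ parts and $B(\mathcal P)\le j\lambda_j$. Hence $\Lambda\le\tau_\alpha$.

Conversely, take an admissible partition with $k$ parts, and put $j=\lfloor k/2\rfloor$. The boundary capacities of the parts sum to $2B(\mathcal P)$, so at least $j+1$ of them are at most $4B(\mathcal P)/k$. Workers chosen from these parts are pairwise separated by tree edges of at most that weight. There must be at least $j$ such edges, so $\lambda_j\le4B(\mathcal P)/k$. Since $k\le(j+1)^2$,
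$$\frac{k\log(k/\alpha)}{B(\mathcal P)}\le\frac{8\log((j+1)/\alpha)}{\lambda_j}\le8\Lambda .$$
Maximizing over $\mathcal P$ completes the proof. ∎
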